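# LOCAL AND GLOBAL CONVEXITY OF FEASIBLE REGIONS IN MATHEMATICAL PROGRAMMING WITH SET FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A family of sets in a finite, atomless, separable measure space is called convex if the weak\* closure of its characteristic functions is convex. It is shown that a closed, connected, locally convex family is convex. For regular programs with a connected feasible region and with continuous data that are both strictly and twice differentiable, this leads to a necessary and sufficient second order condition for convexity. Each constraint is tested only where it is active and only in tangential directions. When such a program satisfies the condition, every local minimum is global.

## 1. Introduction

Let $(X,\mathscr A,\mu)$ be a finite atomless measure space with $L_1(\mu)$ separable, and consider the minimization of a set function $F$ over the feasible region $S=\{\Omega\in\mathscr A\mid G_i(\Omega)\le0,\ i=1,\dots,m\}$. Morris [14] introduced derivatives, convexity and local convexity for such functions. Chou, Hsia and Lee [7] added second derivatives and compared them with local convexity at a single set. The global theory was developed in [8] and [12], among others, and a derivative of the same kind is used in algorithms for binary optimal control [10].

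In the global theory, convexity of the family of admissible sets is a hypothesis. We ask whether it can be recognized locally, and in particular whether it can be read off from the second derivatives of [7] on the boundary of $S$. No family with two different members is convex in the linear sense, so we call a family convex when its $w^*$-closure is convex. The usual definitions by means of Morris's sequences imply this property.

The purpose of this paper is to answer both questions. In Section 2 we prove that a closed connected family is convex as soon as the midpoints of nearby members lie in its $w^*$-closure. No differentiability, and no uniformity in the size of the neighborhoods, is assumed. In Section 3 we treat regular programs with continuous constraints, whose objective and active constraints are strictly differentiable at the feasible sets. We give a boundary condition under which every component of $S$ is convex, and show that it is also necessary when $S$ is connected and the active constraints are twice differentiable. A matching condition on $F$ makes every local minimum a minimum over its whole component.

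For subsets of $\mathbb R^n$, the passage from local to global convexity is the theorem of Tietze [18] and Nakajima [15], and tangential second order tests are classical [1]. The theorem was extended to topological vector spaces by Klee [11], to CAT($\kappa$) and Busemann spaces in [6] and [16], and to mappings in [3], [4] and [17]. These results rely on compactness or on locally unique segments. The space $\mathscr A$ is not locally compact, and any two different sets are joined in it by infinitely many shortest paths. Nor does Klee's theorem apply directly to the $w^*$-closure, because our hypothesis concerns only neighborhoods of characteristic functions. We show instead that loops in the family can follow the heat equation, in the $w^*$ sense, for all time.

## 2. Local convexity of families of sets

Sets which differ by a null set are identified, and $\Omega$ is identified with $\chi_\Omega$. The metric $\rho(\Omega,\Lambda)=\mu(\Omega\Delta\Lambda)$ is complete. We write $\langle f,u\rangle=\int fu\,d\mu$. In order to include epigraphs, we add a real variable and put
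$$K=\{u\in L_\infty(\mu)\mid 0\le u\le1\},\qquad Y=K\times\mathbb R,\qquad Z=\mathscr A\times\mathbb R\subset Y,$$
with the norm $\|(u,y)\|=\|u\|_{L_1}+|y|$. The words closed, open, connected and Lipschitz refer to this norm, and $B(z,r)$ is the open ball in $Y$. A subfamily of $\mathscr A$ is regarded as a subset of $\mathscr A\times\{0\}$.

A *test functional* is a map $(u,y)\mapsto\langle f,u\rangle+ay$ with $f\in L_1(\mu)$ and $a\in\mathbb R$. The test functionals define the $w^*$-topology of $Y$. If $\{E_i\}$ is dense in $\mathscr A$, this topology is metrized by
$$|(u,y)|_*=\sum_{i\ge1}2^{-i}|\langle\chi_{E_i},u\rangle|+|y|\le\|(u,y)\|.$$
We denote the $w^*$-closure of $\mathscr E$ in $Y$ by $\overline{\mathscr E}$.

For $z\in Z$ with first component $\Omega$, define the seminorm $p_z(u,y)=|\langle1-2\chi_\Omega,u\rangle|+|y|$. Then $p_z\le\|\cdot\|$ and
$$\|w-z\|=p_z(w-z)\qquad\text{for all }w\in Y.\tag{1}$$
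Thus the distance from a fixed point of $Z$ is determined by two test functionals. Since $K$ is $w^*$-compact, this distance is uniformly continuous on $Y$ for $|\cdot|_*$.

Two points *agree on* a collection $\Pi$ of test functionals if each member of $\Pi$ takes the same value at both. We use Lyapunov's theorem in the following form.

**LEMMA 1** [13]. *If $w\in Y$ and $\Pi$ is finite, then some point of $Z$ agrees with $w$ on $\Pi$.*

By enlarging $\Pi$ we obtain a sequence of such points which $w^*$-converges to $w$.

**DEFINITION 1.** *A set $\mathscr E\subset Z$ is convex if $\overline{\mathscr E}$ is a convex subset of $Y$. A number $r>0$ is an admissible radius at $z\in\mathscr E$ if*
$$\tfrac12(a+b)\in\overline{\mathscr E}\qquad\text{for all }a,b\in\mathscr E\cap B(z,r).$$
*The set $\mathscr E$ is locally convex if it has an admissible radius at each of its points.*

The next lemma is Menger's midpoint construction.

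**LEMMA 2.** *Let $\mathscr E\subset Z$ be closed, let $r$ be admissible at $z$, and let $0<\eta\le1$. Any $a,b\in\mathscr E\cap B(z,r/5)$ are joined by a path $\gamma:[0,1]\to\mathscr E$ with $\operatorname{Lip}\gamma\le(1+\eta)\|a-b\|$.*

**PROOF.** We may suppose that $d=\|a-b\|>0$. Choose $1=c_0<c_1<\dots<1+\eta$, and put $\gamma(0)=a$, $\gamma(1)=b$. Suppose $\gamma$ has been defined at the multiples of $2^{-n}$, with consecutive values at distance at most $c_n2^{-n}d$. All these values are within $2d<4r/5$ of $a$, and so lie in $B(z,r)$.

The midpoint of two consecutive values is therefore the $w^*$-limit of a sequence in $\mathscr E$. By (1), a late term of this sequence is within $c_{n+1}2^{-n-1}d$ of both values, and we insert it between them. This defines $\gamma$ on the dyadic rationals with the required Lipschitz constant. It extends to $[0,1]$ because $\mathscr E$ is complete. *Q.E.D.*

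A *loop* is a Lipschitz map $\gamma:\mathbb R\to Y$ of period 1. Let $\xi$ be a standard normal random variable, and put
$$d_*(\beta,\gamma)=\sup_t|\beta(t)-\gamma(t)|_*,\qquad P_s\gamma(t)=\mathbf E\,\gamma(t+\sqrt s\,\xi),\quad s\ge0.$$
The expectation is a Bochner integral in $L_1(\mu)\times\mathbb R$. The operators $P_s$ form the heat semigroup. They map loops to loops, do not increase Lipschitz constants, and satisfy
$$d_*(P_s\beta,P_s\gamma)\le d_*(\beta,\gamma),\qquad\|P_s\gamma(t)-\gamma(t)\|\le\sqrt s\,\operatorname{Lip}\gamma.\tag{2}$$
Moreover, $P_s\gamma(t)\to\int_0^1\gamma$ as $s\to\infty$.

We first follow the semigroup for a short time by repeatedly passing to midpoints, as in Birkhoff's curve shortening [2].

**LEMMA 3.** *Let $\mathscr E\subset Z$ be closed and locally convex, and let $\gamma$ be a loop in $\mathscr E$ with $\operatorname{Lip}\gamma\le L$, where $L>0$. There is $s_0>0$ such that, whenever $0<s\le s_0$ and $\varepsilon>0$, some loop $\beta$ in $\mathscr E$ satisfies*
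$$\operatorname{Lip}\beta\le L+\varepsilon,\qquad d_*(\beta,P_s\gamma)<\varepsilon.$$

**PROOF.** By compactness, one radius $r$ is admissible at all points of $\gamma$. Define $s_0$ by $L\sqrt{s_0}=r/10$. Let $h=1/(2N)$, where the integer $N$ is so large that $3Lh<r/10$, and let $M=\lfloor s/h^2\rfloor$. Put
$$v_0=\gamma,\qquad v_{j+1}(t)=\tfrac12\big(v_j(t-h)+v_j(t+h)\big).$$
Then $v_j(t)=\mathbf E\,\gamma(t+h\xi_j)$, where $\xi_j$ is a sum of $j$ independent random signs. Hence $\operatorname{Lip}v_j\le L$ and
$$\|v_j(t)-\gamma(t)\|\le Lh\sqrt j\le r/10\qquad(j\le M).\tag{3}$$

Let $\Gamma_j=\{(2i+j)h\mid i\in\mathbb Z\}$. We claim that for each $j\le M$ there is a sequence of maps $z_n:\Gamma_j\to\mathscr E$ of period 1 such that, for all $t\in\Gamma_j$,
$$z_n(t)\overset{w^*}{\to}v_j(t),\qquad\limsup_n\|z_n(t+2h)-z_n(t)\|\le2Lh.\tag{4}$$
For $j=0$ take $z_n=\gamma$. Suppose (4) holds for $j$. By (1), (3) and (4), for all large $n$,
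$$z_n(t),\ z_n(t+2h)\in B(\gamma(t),r/5)\qquad(t\in\Gamma_j).\tag{5}$$
The midpoint of these two points thus lies in $\overline{\mathscr E}$. Choose $z_n'(t+h)\in\mathscr E$, periodically in $t$, within $1/n$ of this midpoint for $|\cdot|_*$. By (1) we can also require that its distance from each of the two points be at most $\frac12\|z_n(t+2h)-z_n(t)\|+1/n$. Then $z_n'(t+h)\to v_{j+1}(t+h)$ in the $w^*$ sense, and
$$\|z_n'(t+h)-z_n'(t-h)\|\le\|z_n'(t+h)-z_n(t)\|+\|z_n(t)-z_n'(t-h)\|$$
has upper limit at most $2Lh$. This proves the claim.

Now take $j=M$. By (5), Lemma 2 with $\eta=1/n$ joins consecutive values of $z_n$. We obtain loops $\beta_n$ in $\mathscr E$ with
$$\limsup_n\operatorname{Lip}\beta_n\le L,\qquad\limsup_nd_*(\beta_n,v_M)\le2Lh.$$
Finally let $N\to\infty$. By the central limit theorem, $h\xi_M\to\sqrt s\,\xi$ in distribution, so $v_M(t)\to P_s\gamma(t)$ in the $w^*$ sense for every $t$. All these loops are $L$-Lipschitz, so $d_*(v_M,P_s\gamma)\to0$. It suffices to take first $N$ and then $n$ large. *Q.E.D.*

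The time $s_0$ depends on the loop, so repeated use of Lemma 3 might stop at a finite time. We exclude this by a maximality argument of the type used by Brézis and Browder [5]. Compactness is replaced by the fact that (1) and (2) turn $w^*$-approximation of the heat flow into convergence in norm.

**THEOREM 1** (Local-to-Global Principle). *Let $\mathscr E$ be a closed, locally convex subset of $\mathscr A$ or of $\mathscr A\times\mathbb R$. Then every connected component of $\mathscr E$ is open in $\mathscr E$ and convex.*

**PROOF.** Call two points equivalent if a Lipschitz path in $\mathscr E$ joins them. By Lemma 2 the classes are open in $\mathscr E$, so they are the components. Each component is closed. It is also locally convex: by (1), a sequence which $w^*$-converges to a point of $B(z,r/5)$ eventually lies in that ball. We may therefore assume that $\mathscr E$ is connected.

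Let $\gamma_0$ be a loop in $\mathscr E$ with $\operatorname{Lip}\gamma_0\le L$, where $L>0$, and let $T,\varepsilon>0$. We shall find a loop $\gamma$ in $\mathscr E$ such that
$$d_*(\gamma,P_T\gamma_0)<\varepsilon.\tag{6}$$

Starting from $\gamma_0$ and $\tau_0=0$, we construct loops $\gamma_n$ in $\mathscr E$ and times $\tau_n\le T$ with $\operatorname{Lip}\gamma_n\le L+\tau_n$. Given $(\gamma_n,\tau_n)$, choose $\delta_n>0$ so that, for all $w,w'\in Y$ and all $t$,
$$|w-w'|_*\le\delta_n\quad\text{implies}\quad\|w-\gamma_n(t)\|\le\|w'-\gamma_n(t)\|+2^{-n}.\tag{7}$$
This is possible by (1), since the range of $\gamma_n$ is a compact subset of $Z$. We also require $\delta_0\le\varepsilon$ and, for $n\ge1$,
$$\delta_n+d_*(\gamma_n,P_{\tau_n-\tau_{n-1}}\gamma_{n-1})<\delta_{n-1}.\tag{8}$$
Let $\mathscr L_n$ consist of the pairs $(\beta,\tau)$ in which $\beta$ is a loop in $\mathscr E$ and
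$$\tau_n\le\tau\le T,\qquad\operatorname{Lip}\beta\le L+\tau,\qquad d_*(\beta,P_{\tau-\tau_n}\gamma_n)<\delta_n.\tag{9}$$
It contains $(\gamma_n,\tau_n)$. Choose $(\gamma_{n+1},\tau_{n+1})\in\mathscr L_n$ so that
$$\tau<\tau_{n+1}+2^{-n}\qquad\text{for all }(\beta,\tau)\in\mathscr L_n.\tag{10}$$
The strict inequality in (9) allows (8) to be met at the next stage.

By (2) and (8), a pair satisfying (9), even with $\le\delta_n$ in place of $<\delta_n$, belongs to $\mathscr L_{n-1}$. In particular $(\gamma_k,\tau_k)\in\mathscr L_n$ for $k>n$. Then (7) and (2) give
$$\|\gamma_k(t)-\gamma_n(t)\|\le(L+T)\sqrt{\tau_k-\tau_n}+2^{-n}.$$
The times $\tau_n$ increase to a limit $\tau$. Hence the $\gamma_n$ converge uniformly in norm to a loop $\gamma$, which lies in the closed set $\mathscr E$. The pair $(\gamma,\tau)$ satisfies the non-strict form of (9) for every $n$, so it belongs to every $\mathscr L_n$.

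Suppose $\tau<T$. Fix $s\in(0,T-\tau]$ small enough for Lemma 3 to apply to $\gamma$. For each $n$, that lemma gives a loop $\beta$ in $\mathscr E$ with
$$\operatorname{Lip}\beta\le L+\tau+s,\qquad d_*(\beta,P_s\gamma)<\delta_n-d_*(\gamma,P_{\tau-\tau_n}\gamma_n).$$
By (2), $(\beta,\tau+s)\in\mathscr L_n$. Then (10) gives $s<2^{-n}$ for every $n$, which is impossible. Thus $\tau=T$, and (6) follows from $(\gamma,T)\in\mathscr L_0$.

Since $\varepsilon$ is arbitrary, $P_T\gamma_0(0)\in\overline{\mathscr E}$. Letting $T\to\infty$, we see that the mean of every loop in $\mathscr E$ belongs to $\overline{\mathscr E}$.

Now let $a,b\in\mathscr E$ and $0<\alpha<1$. Join $a$ to $b$ by a Lipschitz path in $\mathscr E$. Consider loops which run along this path and back in a short time, and otherwise rest at $a$ and at $b$ for times in the ratio $(1-\alpha):\alpha$. Their means tend to $(1-\alpha)a+\alpha b$, which therefore lies in $\overline{\mathscr E}$. Taking $w^*$-limits in $a$ and $b$ shows that $\overline{\mathscr E}$ is convex. *Q.E.D.*

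**REMARKS.** In (i) and (ii), $X=[0,1]$ with Lebesgue measure.

(i) Closedness cannot be omitted. Every open subfamily of $\mathscr A$ is locally convex, by Lemma 1 and (1). The open $\frac14$-neighborhood of the arc $\{[0,t]\mid0\le t\le1\}$ is connected and contains $\emptyset$ and $X$. Its $w^*$-closure does not contain the constant $\frac12$, because the distance from the arc is $w^*$-continuous on $K$.

(ii) The analogous statement for metric midpoints is false. Consider the sets $[0,s]\cup[\frac12,\frac12+t]$, where $(s,t)$ runs over three sides of the square $[0,\frac12]^2$. Nearby members have a metric midpoint in this compact connected family, but its two ends do not.

(iii) Separation by half-spaces does not detect convexity in $\mathscr A$. By (1), the complement of a ball is defined by one linear inequality. Hence every closed family is an intersection of half-spaces.

## 3. Convexity conditions of second order

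We now turn to the problem
$$\text{Min }F(\Omega)\quad\text{subject to }G_i(\Omega)\le0,\ i=1,\dots,m.\tag{P}$$
Its feasible region is $S$, and $I(\Omega)=\{i\mid G_i(\Omega)=0\}$.

**DEFINITION 2** [14], [7]. *A set function $F$ is differentiable at $\Omega$ if there is $DF_\Omega\in L_1(\mu)$ such that*
$$E(\Lambda)=F(\Lambda)-F(\Omega)-\langle DF_\Omega,\chi_\Lambda-\chi_\Omega\rangle=o[\rho(\Lambda,\Omega)].$$
*It is then locally convex at $\Omega$ if $E\ge0$ near $\Omega$. It is twice differentiable at $\Omega$ if there is also $D^2F_\Omega\in L_1(\mu\times\mu)$ such that*
$$E(\Lambda)=\langle D^2F_\Omega,(\chi_\Lambda-\chi_\Omega)^2\rangle+o[\rho^2(\Lambda,\Omega)].$$

Here $\langle k,d^2\rangle=\iint k(x,x')d(x)d(x')\,d\mu\,d\mu$. This form is $w^*$-continuous in $d$ on bounded subsets of $L_\infty(\mu)$, because finite sums of products are dense in $L_1(\mu\times\mu)$. Together with (1), this gives the following version of [7, Lemma 3]. If $F$ is twice differentiable at $\Omega$ and $\chi_{\Omega_n}\to\chi_\Omega+d$ in the $w^*$ sense, then
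$$\limsup_n\big|F(\Omega_n)-F(\Omega)-\langle DF_\Omega,d\rangle-\langle D^2F_\Omega,d^2\rangle\big|=o(\|d\|_{L_1}^2),\tag{11}$$
uniformly in the choice of the sequence.

**DEFINITION 3.** *$F$ is strictly differentiable at $\Omega$ if it is differentiable there and, for each $\varepsilon>0$, the function $\Lambda\mapsto F(\Lambda)-\langle DF_\Omega,\chi_\Lambda\rangle$ is $\varepsilon$-Lipschitz on an open neighborhood of $\Omega$.*

The restriction of a continuously Fréchet differentiable functional on $L_1(\mu)$ has this property. If $F$ is also differentiable at a set $\Lambda$ of the neighborhood, then
$$\|DF_\Lambda-DF_\Omega\|_{L_\infty}\le\varepsilon.\tag{12}$$
Otherwise the difference would have constant sign and modulus above some $\varepsilon'>\varepsilon$ on a non-null subset of $\Lambda$ or of its complement. Removing or adding small parts of that subset would violate the Lipschitz bound.

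The following assumptions are in force in all lemmas and theorems of this section.

**(A1)** The $G_i$ are continuous. At each $\Omega\in S$, the functions $F$ and $G_i$, $i\in I(\Omega)$, are strictly differentiable.

**(A2)** Each $\Omega\in S$ is regular: some $\Omega_1\in\mathscr A$ satisfies $\langle DG^i_\Omega,\chi_{\Omega_1}-\chi_\Omega\rangle<0$ for all $i\in I(\Omega)$.

For $\Omega\in S$ and $\Lambda\in\mathscr A$, put
$$T(\Omega)=\{\Lambda\mid\langle DG^i_\Omega,\chi_\Lambda-\chi_\Omega\rangle\le0\text{ for all }i\in I(\Omega)\},$$
$$I(\Omega,\Lambda)=\{i\in I(\Omega)\mid\langle DG^i_\Omega,\chi_\Lambda-\chi_\Omega\rangle=0\}.$$
We call $\Lambda\in T(\Omega)$ *tangential at* $\Omega$ if there are $i\in I(\Omega,\Lambda)$ and $\Lambda'\in\mathscr A$ with $\langle DG^i_\Omega,\chi_{\Lambda'}-\chi_\Omega\rangle>0$. In other words, $\Lambda$ satisfies with equality a linearized constraint which excludes at least one set.

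**DEFINITION 4.** *A set function $G$ bends upward at $\Omega$ toward $\Lambda$ if it is locally convex at $\Omega$, or if it is twice differentiable at $\Omega$ and $\langle D^2G_\Omega,(\chi_\Lambda-\chi_\Omega)^2\rangle\ge0$.*

We consider two conditions.

**(B1)** If $\Omega\in S$ and $\Lambda$ is tangential at $\Omega$, then at least one $G_i$ with $i\in I(\Omega,\Lambda)$ bends upward at $\Omega$ toward $\Lambda$.

**(B2)** If $\Omega\in S$ and $\Lambda\in T(\Omega)$, then $F$ bends upward at $\Omega$ toward $\Lambda$.

For $z=(\Omega,y)$, write $H_0(z)=F(\Omega)-y$ and $H_i(z)=G_i(\Omega)$, $i\ge1$. From now on,
$$\mathscr E=\{z\in Z\mid H_i(z)\le0,\ i=0,\dots,m\}$$
is the epigraph of $F$ over $S$. It is closed by (A1). For $z\in\mathscr E$, let $J(z)=\{i\mid H_i(z)=0\}$. For $i\in J(z)$, the derivative of $H_i$ at $z$ is the test functional $\ell^i_z$ given by
$$\ell^0_z(u,y')=\langle DF_\Omega,u\rangle-y',\qquad\ell^i_z(u,y')=\langle DG^i_\Omega,u\rangle\quad(i\ge1).$$
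For $i\notin J(z)$, we have $H_i<0$ on a neighborhood of $z$ in $Z$.

We use Ekeland's principle [9] in the following form. If $\Phi$ is continuous and bounded below on a nonempty complete metric space and $\kappa>0$, then there is a point $x$ such that $\Phi(x')\ge\Phi(x)-\kappa\operatorname{dist}(x,x')$ for all $x'$. Our first application is an invariance argument of Nagumo type.

**LEMMA 4.** *Let $w:[0,r]\to Y$ be affine, let $u(0)\in Y$, and put*
$$u(t)=e^{-t}u(0)+\int_0^te^{s-t}w(s)\,ds.\tag{13}$$
*Let $\Pi$ be a finite collection of test functionals containing the coordinate $y$. Suppose some point of $\mathscr E$ agrees with $u(0)$ on $\Pi$, but none agrees with $u(r)$. Then there are $t\in[0,r)$, a point $z\in\mathscr E$ agreeing with $u(t)$ on $\Pi$, and $i\in J(z)$ such that $\ell^i_z(w(t)-z)\ge0$.*

**PROOF.** Let $\mathscr M$ be the set of pairs $(z,t)\in\mathscr E\times[0,r]$ such that $z$ agrees with $u(t)$ on $\Pi$. It is nonempty, complete and bounded. Choose $C$ such that $\|w(s)-z\|\le C$ for all $s$ and all $(z,t)\in\mathscr M$. Ekeland's principle gives $(z,t)\in\mathscr M$ with
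$$t'-t\le\frac{\|z'-z\|+|t'-t|}{C+2}\qquad\text{for all }(z',t')\in\mathscr M.\tag{14}$$
By hypothesis $t<r$. Suppose that $\ell^i_z(w(t)-z)<0$ for all $i\in J(z)$.

For small $h>0$ we have $u(t+h)=e^{-h}u(t)+(1-e^{-h})w(t_h)$ for some $t_h\in[t,t+h]$. By Lemma 1, choose $z'\in Z$ agreeing with $e^{-h}z+(1-e^{-h})w(t_h)$ on $\Pi$, on the $\ell^i_z$, and on the two functionals in $p_z$. Then $\|z'-z\|\le Ch$ and
$$H_i(z')=h\,\ell^i_z(w(t)-z)+o(h)<0\qquad(i\in J(z)).$$
The other constraints hold by continuity. Thus $(z',t+h)\in\mathscr M$, contrary to (14). *Q.E.D.*

**LEMMA 5.** *If (B1) and (B2) hold, then $\mathscr E$ is locally convex.*

**PROOF.** Fix $z_0\in\mathscr E$. If $J(z_0)$ is empty, then $z_0$ is interior to $\mathscr E$ in $Z$, and Lemma 1 and (1) give an admissible radius. Suppose $J(z_0)$ is nonempty.

*Step 1. Choice of a neighborhood.* By (A2), taking $v=(\Omega_1,y_1)$ with $y_1$ large, we find $v\in Y$, $v\ne z_0$, and $c>0$ such that
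$$\ell^i_{z_0}(v-z_0)\le-6cR\quad(i\in J(z_0)),\qquad R=\|v-z_0\|.$$
This inequality persists, with the same $c$, when $v$ is moved along the segment toward $z_0$. We may therefore assume that on $Z\cap B(z_0,3R)$ the $H_i$ with $i\notin J(z_0)$ are negative and
$$|H_i(z')-H_i(z)-\ell^i_{z_0}(z'-z)|\le c\|z'-z\|\qquad(i\in J(z_0)).\tag{15}$$
Let $z\in\mathscr E$, $\|z-z_0\|\le2R$ and $i\in J(z)$. Then $H_i(z)=H_i(z_0)=0$, so $|\ell^i_{z_0}(z-z_0)|\le2cR$ by (15). Using (12), we obtain
$$\ell^i_z(v-z)\le\ell^i_{z_0}(v-z)+3cR\le-cR.\tag{16}$$
Choose $\delta\in(0,R/4)$ so that $|\ell^i_{z_0}(z-z_0)|\le R\min(c,\frac14)$ for all $z\in B(z_0,\delta)$ and $i\in J(z_0)$. In Steps 2–4 we prove that
$$\ell^i_a(b-a)\le0\qquad\text{for }a,b\in\mathscr E\cap B(z_0,\delta),\ i\in J(a).\tag{17}$$

*Step 2. An extremal violation.* Suppose (17) fails for some $a,b,i$. Put $w_\theta=(1-\theta)b+\theta v$ for $0\le\theta\le1$, and note that $\|w_\theta-z_0\|\le R$. Let $p$ be the maximum of the seminorms $p_{z_0}$, $p_b$ and $|\ell^j_{z_0}|$, $j\in J(z_0)$. Then $p(a-b)\le R/2$.

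Choose $\theta_0\in(0,\frac12)$ so that $\theta_0p(v-b)\le R/2$ and $\ell^i_a(w_\theta-a)\ge0$ for $\theta\le2\theta_0$. Define
$$\Phi(w)=\min_{\theta_0\le\theta\le1}p(w-w_\theta),\qquad\vartheta(w)=\theta_0\Big(1+\frac{\Phi(w)}R\Big).$$
The function $\Phi$ is convex and continuous on $Y$. Let
$$\mathscr P=\{z\in\mathscr E\mid\Phi(z)\le R,\text{ and }\ell^j_z(w_{\vartheta(z)}-z)\ge0\text{ for some }j\in J(z)\}.$$
Then $a\in\mathscr P$. The set $\mathscr P$ is closed: along a convergent sequence we may take $j$ constant, and then use (12) at the limit. By (1), $\Phi(z)\le R$ implies $\|z-z_0\|\le2R$.

We next bound $\Phi$ below on $\mathscr P$. Let $z\in\mathscr P$ and $j\in J(z)$, and let $\theta$ attain the minimum defining $\Phi(z)$. We have $H_j(b)\le0$, $\ell^j_{z_0}(v-b)\le-5cR$ and $\|v-b\|\le2R$. Hence (15) and (1) give
$$0\le\ell^j_{z_0}(z-b)+c\,p_b(z-b)\le\theta\big[\ell^j_{z_0}(v-b)+c\|v-b\|\big]+(1+c)\Phi(z).$$
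The bracket is at most $-3cR$. Thus $\Phi\ge\varphi$ on $\mathscr P$, where $\varphi=3cR\theta_0/(1+c)>0$.

By Ekeland's principle, fix $z=(\Omega,y)\in\mathscr P$ such that
$$\Phi(z')\ge\Phi(z)-\frac{\varphi}{4R}\|z'-z\|\qquad\text{for all }z'\in\mathscr P.\tag{18}$$

*Step 3. A curve which leaves $\overline{\mathscr E}$.* Let $\theta^*$ be the largest $\theta\in[0,1]$ with $\max_{j\in J(z)}\ell^j_z(w_\theta-z)\ge0$, and put $\hat w=w_{\theta^*}$. By (16), we have $\vartheta(z)\le\theta^*<1$, and the maximum is zero at $\theta^*$. Let $J'$ be the set of $j\in J(z)$ with $\ell^j_z(\hat w-z)=0$. Since $0<\theta^*<1$,
$$\ell^j_z(b-z)>0>\ell^j_z(v-z)\qquad(j\in J').\tag{19}$$

Let $\hat u\in K$ be the first component of $\hat w$. By Lemma 1 there are sets $\Lambda_n$ which $w^*$-converge to $\hat u$ and satisfy $\langle DG^j_\Omega,\chi_{\Lambda_n}\rangle=\langle DG^j_\Omega,\hat u\rangle$ for $j\in I(\Omega)$. They belong to $T(\Omega)$. If $0\in J'$, apply (B2) to them. If $0\notin J'$, then $I(\Omega,\Lambda_n)=J'$ and the $\Lambda_n$ are tangential by (19), so (B1) applies.

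Write $G_0=F$. In either case, after passing to a subsequence and to the limit, we obtain $j\in J'$ such that $G_j$ is locally convex at $\Omega$, or is twice differentiable there with
$$\langle D^2G^j_\Omega,(\hat u-\chi_\Omega)^2\rangle\ge0.$$

Put $\varepsilon=\theta_0\varphi/(2R)$ and
$$w(t)=w_{\theta^*-\varepsilon t}=\hat w+\varepsilon t(b-v),\qquad0\le t\le1.$$
Here $\theta^*-\varepsilon t\ge\theta_0$, since $\theta^*\ge\vartheta(z)\ge\theta_0+2\varepsilon$. Let $u_\eta$ be the curve (13) with initial point $(1-\eta)z+\eta v$. For $\eta=0$,
$$u_0(t)=z+(1-e^{-t})(\hat w-z)+\varepsilon(t-1+e^{-t})(b-v).$$
Let $z_n\in Z$ be any sequence which $w^*$-converges to $u_0(t)$. Local convexity together with (1) in the first case, and (11) in the second, give
$$\liminf_nH_j(z_n)\ge\tfrac12\varepsilon t^2\,\ell^j_z(b-v)-o(t^2)\qquad(t\to0).$$
By (19) the right side is positive for small $t>0$. We can therefore fix $r\in(0,1]$ with $u_0(r)\notin\overline{\mathscr E}$.

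*Step 4. The contradiction.* Fix $\eta>0$ small enough for two things to hold. First, $u_\eta(r)\notin\overline{\mathscr E}$. Second, every point of $Z$ which agrees with $u_\eta(0)$ on the $\ell^k_z$, $k\in J(z)$, and on the functionals in $p_z$ belongs to $\mathscr E$. The latter follows from (16) and differentiability at $z$.

Let $\Pi$ contain these functionals, those in $p$, and finitely many more, chosen so that no point of $\mathscr E$ agrees with $u_\eta(r)$ on $\Pi$. Lemmas 1 and 4 give $t\in[0,r)$, a point $z'\in\mathscr E$ agreeing with $u_\eta(t)$ on $\Pi$, and $k\in J(z')$ such that
$$\ell^k_{z'}(w_{\theta^*-\varepsilon t}-z')\ge0.\tag{20}$$
Since $v=w_1$, formula (13) shows that $u_\eta(t)=(1-\lambda)z+\lambda w_\theta$ for some $\theta\in[\theta_0,1]$, where $\lambda=1-(1-\eta)e^{-t}$. Note that $\lambda>0$ and $\lambda\ge t/2$. By convexity of $\Phi$ and by (1),
$$\Phi(z')\le(1-\lambda)\Phi(z)\le\Phi(z)-\lambda\varphi,\qquad\|z'-z\|\le3R\lambda.\tag{21}$$
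In particular $\Phi(z')\le R$ and
$$\vartheta(z')\le\vartheta(z)-2\varepsilon\lambda\le\theta^*-\varepsilon t.$$
The affine function $\theta\mapsto\ell^k_{z'}(w_\theta-z')$ is nonnegative at $\theta^*-\varepsilon t$ by (20), and negative at $1$ by (16). It is therefore nonnegative at $\vartheta(z')$. Thus $z'\in\mathscr P$, and (21) contradicts (18). This proves (17).

*Step 5. Midpoints.* Let $a,b\in\mathscr E\cap B(z_0,\delta)$. Take $\theta\in(0,1)$ so small that $w=(1-\theta)b+\theta v$ lies in $B(z_0,\delta)$, and suppose that $\frac12(a+w)\notin\overline{\mathscr E}$.

Apply Lemma 4 to the constant curve $w$, with $u(0)=a$ and $r=\log2$. Choose $\Pi$ to contain the functionals in $p_{z_0}$ and to distinguish $u(r)=\frac12(a+w)$ from every point of $\mathscr E$. We obtain $z\in\mathscr E\cap B(z_0,\delta)$ and $i\in J(z)$ with $\ell^i_z(w-z)\ge0$. But (16) and (17) give
$$\ell^i_z(w-z)=(1-\theta)\ell^i_z(b-z)+\theta\,\ell^i_z(v-z)<0.$$
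Hence $\frac12(a+w)\in\overline{\mathscr E}$. Letting $\theta\to0$ shows that $\delta$ is admissible at $z_0$. *Q.E.D.*

For a component $\mathscr C$ of $S$, write $\mathscr E_{\mathscr C}=\{(\Omega,y)\mid\Omega\in\mathscr C,\ y\ge F(\Omega)\}$.

**THEOREM 2** (Sufficient Condition). *Assume (A1), (A2) and (B1). Then every connected component $\mathscr C$ of $S$ is open in $S$ and convex. If (B2) also holds, then $\mathscr E_{\mathscr C}$ is convex.*

**PROOF.** Since $F$ is continuous on $S$, the sets $\mathscr E_{\mathscr C}$ are the components of $\mathscr E$. Under (B2), they are open in $\mathscr E$ and convex by Lemma 5 and Theorem 1. For the first assertion, apply this with $F=0$, for which (B2) holds and $\mathscr E_{\mathscr C}=\mathscr C\times[0,\infty)$. *Q.E.D.*

The following is the usual passage from convexity to a gradient inequality; compare [14].

**LEMMA 6.** *If $\mathscr E_{\mathscr C}$ is convex and $\Omega,\Lambda\in\mathscr C$, then*
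$$\Lambda\in T(\Omega)\qquad\text{and}\qquad F(\Lambda)\ge F(\Omega)+\langle DF_\Omega,\chi_\Lambda-\chi_\Omega\rangle.$$

**PROOF.** Put $a=(\Omega,F(\Omega))$ and $b=(\Lambda,F(\Lambda))$. For $0<\alpha<1$, take $z_n\in\mathscr E$ which $w^*$-converge to $a+\alpha(b-a)$. By (1), $\|z_n-a\|\to\alpha\|b-a\|$. Hence, for $i\in J(a)$,
$$0\ge\liminf_nH_i(z_n)\ge\alpha\,\ell^i_a(b-a)-o(\alpha).$$
Thus $\ell^i_a(b-a)\le0$ for $i=0$ and for all $i\in I(\Omega)$. *Q.E.D.*

**THEOREM 3** (Second-Order Necessary and Sufficient Condition). *Assume (A1) and (A2). Suppose $S$ is connected and the active constraints are twice differentiable at each $\Omega\in S$. Then $S$ is convex if and only if*
$$\max_{i\in I(\Omega,\Lambda)}\langle D^2G^i_\Omega,(\chi_\Lambda-\chi_\Omega)^2\rangle\ge0\quad\text{for all }\Omega\in S\text{ and all }\Lambda\text{ tangential at }\Omega.\tag{22}$$
*If $F$ is also twice differentiable at each $\Omega\in S$, then $\mathscr E$ is convex if and only if (22) holds and*
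$$\langle D^2F_\Omega,(\chi_\Lambda-\chi_\Omega)^2\rangle\ge0\quad\text{for all }\Omega\in S,\ \Lambda\in T(\Omega).\tag{23}$$

**PROOF.** Sufficiency follows from Theorem 2. For necessity we may assume that $\mathscr E$ is convex, taking $F=0$ for the first assertion.

Suppose (22) fails for $\Omega$ and $\Lambda$, and put $d=\chi_\Lambda-\chi_\Omega$. Since $\Lambda$ is tangential, there are $j\in I(\Omega,\Lambda)$ and $d'=\chi_{\Lambda'}-\chi_\Omega$ with $\langle DG^j_\Omega,d'\rangle>0$. Fix $\varepsilon>0$ such that
$$\langle D^2G^i_\Omega,d^2\rangle+\varepsilon\langle DG^i_\Omega,d'\rangle<0\qquad(i\in I(\Omega,\Lambda)).$$
For small $t>0$, the function $\chi_\Omega+td+\varepsilon t^2d'$ lies in $K$, so it is the $w^*$-limit of sets $\Omega_n$. If $t$ is small enough, then $\limsup_nG_i(\Omega_n)<0$ for every $i$. For $i\in I(\Omega,\Lambda)$ this follows from (11) and the choice of $\varepsilon$. For the other active indices it follows from $\langle DG^i_\Omega,d\rangle<0$, and for the inactive ones from continuity and (1). Thus $\Omega_n\in S$ for large $n$. But
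$$\langle DG^j_\Omega,\chi_{\Omega_n}-\chi_\Omega\rangle\to\varepsilon t^2\langle DG^j_\Omega,d'\rangle>0,$$
contrary to Lemma 6.

To prove (23), let $\Lambda\in T(\Omega)$ and take $\Omega_1$ from (A2). For $0<\theta<1$, put $d=(1-\theta)\chi_\Lambda+\theta\chi_{\Omega_1}-\chi_\Omega$. Then $\langle DG^i_\Omega,d\rangle<0$ for all active $i$. For small $t>0$, sets which $w^*$-converge to $\chi_\Omega+td$ are therefore eventually feasible. Lemma 6 and (11) give $t^2\langle D^2F_\Omega,d^2\rangle+o(t^2)\ge0$. Divide by $t^2$, let $t\to0$, and then let $\theta\to0$. *Q.E.D.*

**THEOREM 4** (Global Optimality). *Assume (A1), (A2), (B1) and (B2), and let $\Omega^*$ belong to the component $\mathscr C$ of $S$. The following are equivalent:*

(i) *$\Omega^*$ is a local minimum of* (P);

(ii) *there are $\lambda_i\ge0$, $i\in I(\Omega^*)$, such that*
$$\Big\langle DF_{\Omega^*}+\sum_{i\in I(\Omega^*)}\lambda_iDG^i_{\Omega^*},\ \chi_\Omega-\chi_{\Omega^*}\Big\rangle\ge0\qquad\text{for all }\Omega\in\mathscr A;$$

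(iii) *$\Omega^*$ minimizes $F$ over $\mathscr C$.*

*In particular, if $S$ is connected, then every local minimum is global.*

**PROOF.** By continuity, a local minimum remains one when the inactive constraints are deleted. Morris's multiplier rule [14], restated as Theorem 2 of [7], asserts that (ii) holds at a regular local minimum at which the data are differentiable. Thus (i) implies (ii).

Suppose (ii) holds and $\Omega\in\mathscr C$. By Theorem 2 and Lemma 6,
$$F(\Omega)-F(\Omega^*)\ge\langle DF_{\Omega^*},\chi_\Omega-\chi_{\Omega^*}\rangle\ge-\sum_i\lambda_i\langle DG^i_{\Omega^*},\chi_\Omega-\chi_{\Omega^*}\rangle\ge0,$$
which is (iii). Finally, (iii) implies (i) because $\mathscr C$ is open in $S$. *Q.E.D.*

**REMARKS.** In the examples, $X=[0,1]$ with Lebesgue measure and $m=1$.

(i) Condition (22) does not require the constraint to be locally convex at any active set. Let $k(x,x')=|x-x'|$ and $G(\Omega)=\frac14-\langle k,\chi_\Omega^2\rangle$, so that $D^2G_\Omega=-k$. Every active set $\Omega$ is regular, with $\Omega_1=X$. Removing a non-null subset from $\Omega$ gives a negative remainder, so $G$ is not locally convex there.

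On the other hand, $\langle k,f^2\rangle=-2\int_0^1(\int_0^xf)^2dx\le0$ whenever $\int f=0$. If $\langle DG_\Omega,d\rangle=0$, choose $t$ so that $f=d-t\chi_\Omega$ has integral zero. This gives $\langle k,d^2\rangle+t^2/4\le0$, and (22) follows.

(ii) Regularity cannot be omitted, even when $G$ is the restriction of a smooth convex functional. Let $(I_j,I_j')$, $j\ge1$, list the pairs of dyadic intervals of equal length with $I_j$ to the left of $I_j'$, and put
$$G(\Omega)=\sum_j2^{-j}\max\{\mu(\Omega\cap I_j')-\mu(\Omega\cap I_j),0\}^3.$$
Then $G(\Omega)\le0$ exactly when $\chi_\Omega$ is nonincreasing almost everywhere. Thus $S$ is the compact arc $\{[0,t]\mid0\le t\le1\}$, which is not convex. With $F(\Omega)=\int_\Omega(1-3x)\,dx$, conditions (A1), (B1) and (B2) hold, but $\emptyset$ is a local minimum which is not global.

(iii) Strict differentiability is used in Lemma 5, through (12) and (15). We do not know whether differentiability alone is enough for Theorems 2–4.
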